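# Differential Privacy via Approximate Truthfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

McSherry and Talwar showed that differential privacy yields approximate truthfulness, and proposed using a private mechanism to choose among truthful ones. We prove converses. Our main results concern randomized voting rules on $m$ alternatives, with unrestricted strict rankings and no payments, in which no voter gains more than $\epsilon$ by lying.

If such a rule is anonymous and has at least $1/\sqrt\epsilon$ voters, its outcome is distributed *exactly* as in the following procedure: choose a two-alternative referendum with $(0,O(m^2\sqrt\epsilon))$-differential privacy, then hold it. The dependence on $\epsilon$ is optimal. Without anonymity, and for any number of voters, Gibbard's decomposition into one-voter and two-alternative parts persists, with independence replaced by privacy and with error $O(m^3\sqrt\epsilon)$.

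We also prove an approximate converse, with no rate, for anonymous mechanisms in any fixed finite environment. Finally, truthfulness and privacy are equivalent up to constant factors for payment-free problems with finitely many outcomes, when the goal is a closed convex condition determined by welfare differences and is required at every population size.

## 1 Introduction

Exact truthfulness leaves a designer few options. Gibbard [7] proved that every truthful randomized voting rule is a fixed lottery over rules that listen to one voter and rules that choose between two alternatives. A small incentive to lie changes the picture: in a large electorate, approximately truthful rules can imitate any voting rule [2].

McSherry and Talwar [11] identified a general source of approximately truthful mechanisms in the following notion [5].

**Definition 1 (Differential Privacy)** *A randomized function $\mathcal M$ is $(\eta,\delta)$-differentially private if $\Pr[\mathcal M(P)\in E]\le e^\eta\Pr[\mathcal M(P')\in E]+\delta$ for all events $E$ and all inputs $P,P'$ that differ in one report. We abbreviate $(0,\delta)$-differential privacy to $\delta$-privacy.*

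A participant who barely affects the outcome gains little by lying. More generally, one may use a private mechanism to choose a truthful mechanism, and then run it on the same reports [11, Section 4.4], [15].

**Definition 2 (Private Selection)** *A mechanism $f$ is a $\delta$-private selection from a class of mechanisms if some $\delta$-private $\mathcal S$, with outputs in that class, satisfies $f(P)=\mathbf E_{h\sim\mathcal S(P)}[h(P)]$ for all $P$. Here $f(P)$ and $h(P)$ are outcome distributions.*

If the class consists of truthful mechanisms and utilities lie in $[0,1]$, a lie gains at most $\delta$ through the choice of $h$, and nothing once $h$ is fixed. Only the choice is private. For example, a majority vote between two privately chosen finalists may reveal a pivotal ballot.

Private selection looks like one technique among many. We show that in several basic settings it accounts for all approximately truthful mechanisms.

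### 1.1 Statement of Results and Comparison with Related Work

There are $n$ voters and $m\ge2$ alternatives. A *ballot* is any strict ranking, and a *rule* $f$ maps each profile $P$ of ballots to a lottery $(f_a(P))_a$. The rule is *$\epsilon$-truthful* if no voter can ever gain more than $\epsilon$ by lying, for any $[0,1]$-valued utility consistent with her ballot. Equivalently, no lie raises the probability of a top segment of her ballot by more than $\epsilon$. *Truthful* means $0$-truthful, and *anonymous* means invariant under permuting the voters. Unless stated otherwise, $0<\epsilon\le1$ and implied constants are absolute.

**Anonymous Rules.** The *referendum* $(a,b,\theta)$ elects $a$ if at least $\theta$ voters prefer $a$ to $b$, and elects $b$ otherwise. Taking $\theta=0$ gives a constant rule. Every referendum is truthful.

**Theorem 1 (Private Referenda)** *Every anonymous $\epsilon$-truthful rule with $n\ge1/\sqrt\epsilon$ is an $O(m^2\sqrt\epsilon)$-private selection of a referendum.*

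*For $m\ge3$ and $n\ge3\lceil1/\sqrt\epsilon\rceil$, some anonymous $\epsilon$-truthful rule is not a $\delta$-private selection from the class of all truthful rules for any $\delta<\sqrt\epsilon/14$.*

If a small error is allowed, the selection can be made by the exponential mechanism of [11], with pure privacy.

**Corollary 2** *Let $0<\eta\le1$. Every anonymous $\epsilon$-truthful rule with $n\ge1/\sqrt\epsilon$ is within total variation distance $O(m^4\sqrt\epsilon/\eta^2)$, at every profile, of a rule that selects a referendum by a $(2\eta,0)$-differentially private exponential mechanism.*

**General Rules.** Without anonymity, private selection from truthful rules does not suffice (Theorem 14). The selected rule must itself be allowed a weak dependence on the information that it would otherwise ignore. A *swap* exchanges two adjacent alternatives on one ballot, and $\mathbf 1_z$ denotes a unit vector.

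**Definition 3** *A $\delta$-decomposition of $f$ assigns to each profile a distribution $F(P)$ on pairs (label, alternative), whose second marginal is $f(P)$. A label is a voter, a pair of alternatives, or the symbol $0$. Under the label $\{a,b\}$ the alternative is $a$ or $b$. Whenever $P'$ arises from $P$ by a swap in which voter $j$ raises $a$ over $b$, there are $\alpha,\beta\ge0$ with*
$$\big\|F(P')-F(P)-\alpha(\mathbf 1_{j,a}-\mathbf 1_{j,b})-\beta(\mathbf 1_{\{a,b\},a}-\mathbf 1_{\{a,b\},b})\big\|_1\le\delta .$$

Thus the label is chosen privately. A swap may move probability toward the raised alternative when the label names that voter or that pair. All its other effects together are at most $\delta$.

**Theorem 3 (Private Gibbard Theorem)** *For every $n$, every $\epsilon$-truthful rule has an $O(m^3\sqrt\epsilon)$-decomposition. Conversely, every rule with a $\delta$-decomposition is $m^2\delta$-truthful.*

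A $0$-decomposition is a fixed lottery over truthful one-voter and two-alternative rules, so letting $\epsilon\to0$ recovers Gibbard's theorem. For anonymous rules the correspondence is nearly linear.

**Theorem 4** *Let $\epsilon\le1/4$ and $n\ge1/\epsilon$. Every anonymous $\epsilon$-truthful rule has an $O(m^3\epsilon\log(1/\epsilon))$-decomposition without voter labels. For each fixed $m\ge3$, this bound is optimal up to a constant factor for such decompositions.*

**Beyond Rankings.** A *finite environment* has finitely many types and outcomes. A player of type $t$ who reports $s$ has utility $u(t,s,o)\in[0,1]$ for outcome $o$. Dependence on $s$ lets an outcome assign goods and payments by report, as in a digital goods auction with finitely many values and prices.

**Theorem 5** *For every finite environment and $\eta>0$ there is an $\epsilon>0$ such that, for all $n$, every anonymous $\epsilon$-truthful mechanism is within total variation distance $\eta$, at every profile, of an $(\eta,0)$-differentially private selection from the truthful mechanisms.*

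For our last result, players report utilities $u_i\in[0,1]^{\mathcal R}$ on a finite set $\mathcal R$, and there are no payments. A mechanism is *$(\epsilon,\delta)$-truthful* if the expected utility of a lie is at most $e^\epsilon$ times that of the truth, plus $\delta$. Every $(\epsilon,\delta)$-differentially private mechanism has this property; the case $\delta=0$ is Lemma 3 of [11].

A *welfare goal* assigns a closed convex set $C(W)$ of lotteries to each $W\in\mathbb R^{\mathcal R}$, and is unchanged when a constant is added to $W$. A mechanism *meets* the goal if its lottery lies in $C(\sum_iu_i)$ for every number of players and every profile. An example is expected welfare within a fixed additive amount of the optimum.

**Theorem 6** *Let $\epsilon,\delta\ge0$. A welfare goal met by an $(\epsilon,\delta)$-truthful mechanism is also met by a $(4\epsilon,8e^{3\epsilon}\delta)$-differentially private mechanism.*

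#### 1.1.1 Previous Work in Privacy

Work following [11] mainly constructs mechanisms; see the survey of Pai and Roth [15]. Nissim, Smorodinsky and Tennenholtz [14] and Huang and Kannan [8] obtain exact truthfulness from private mechanisms. Lee [9] gives private, approximately truthful voting rules. Xiao [17] makes truthful mechanisms private by perturbing the histogram of types, a device we also use for Theorem 5. Our question is whether a mechanism designed with no regard for privacy must already contain a private one.

We borrow two other tools from this literature. Corollary 2 uses the envelope that defines smooth sensitivity [13], and Theorem 14 uses a fingerprinting argument [3, 6].

#### 1.1.2 Previous Work in Mechanism Design

Approximate dominance was studied by Schummer [16]. Exactly truthful rules were characterized by Gibbard [7], and the anonymous and neutral ones by Barberà [1]. We take from Gibbard the analysis of swaps, and the idea of dividing a swap's effect between a voter and a pair.

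The closest earlier work is that of Birrell and Pass [2]. Besides their constructions, they extend Gibbard's conclusion to $\epsilon=o(1/n^2)$; see also the account in [10]. Our bounds do not deteriorate as $n$ grows, so they cover the range $\epsilon\gg1/n$ in which approximation is useful. We know of no earlier characterization in that range.

Leung, Lui and Pass [10] construct rules from a low-influence stage followed by a truthful stage, under restricted beliefs. Quantitative Gibbard–Satterthwaite theorems such as [12] measure how often deterministic rules can be manipulated at random profiles, and have bounds that depend on $n$.

### 1.2 Paper Outline

Section 2 derives sensitivity bounds from incentive constraints. Section 3 proves Theorem 3. Section 4 treats anonymous rules, and Section 5 proves Theorems 5 and 6.

## 2 Approximate Truthfulness as a Sensitivity Bound

Fix an $\epsilon$-truthful rule $f$. This section also applies when $\epsilon=0$. We write $d(P,Q)$ for the number of voters whose ballots differ, and $x_+$ for $\max(x,0)$.

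### 2.1 One Voter

**Lemma 7 (Locality)** *If a voter changes her ballot but keeps the set of alternatives above $c$, then $f_c$ changes by at most $2\epsilon$. If a swap raises $a$ over $b$, then $f_a+f_b$ changes by at most $2\epsilon$, and $f_a$ falls by at most $2\epsilon$.*

**Proof:** The probability of a top segment common to both ballots changes by at most $\epsilon$, since either ballot could be the true one. Both $\{c\}$ and $\{a,b\}$ are differences of two common segments. For the last claim, let $U$ be the set above the pair. Then $U\cup\{a\}$ is a top segment of the new ballot, so its probability falls by at most $\epsilon$, while that of $U$ rises by at most $\epsilon$. ■

In particular, a swap of $a$ over $b$ that increases $f_a$ by $g$ changes $f$ by $g(\mathbf 1_a-\mathbf 1_b)$, up to $\ell_1$ error $2m\epsilon$.

### 2.2 Groups of Voters

Fix $a\ne b$. Call a change of ballot *neutral* if it preserves the order of $a$ and $b$.

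**Lemma 8 (Neutral Changes)** *Suppose $P$ and $Q$ differ only by swaps of $a$ and $b$, in either direction, on at most $s$ ballots. If $t$ other voters make neutral changes, the same in both profiles, then $f_a(Q)-f_a(P)$ changes by at most $8\epsilon s+12\epsilon t$.*

**Proof:** Call a change a $c$-move if it keeps the set above $c$. A voter who prefers $a$ to $b$ can make any neutral change in three moves: lift $a$ to the top, reorder the rest, and lower $a$ to its new place. These are a $b$-move, an $a$-move and a $b$-move. For a voter who prefers $b$, exchange the roles. All $3t$ moves can therefore be arranged in four rounds, of kinds $b,a,b,a$.

Let $D_c=f_c(Q)-f_c(P)$. By Lemma 7, a $c$-move changes $D_c$ by at most $4\epsilon$, and $|D_a+D_b|\le2\epsilon s$ throughout. Track $D_a$ during $a$-rounds and $-D_b$ during $b$-rounds. The moves cost $12\epsilon t$, and the four conversions cost $8\epsilon s$. ■

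An *$(a,b)$-ballot* $\sigma$ has $b$ immediately above $a$. Write $\sigma^+$ for the result of swapping them.

**Lemma 9 (Arbitrary Changes)** *Let $I$ be a set of $j$ voters, and let $D(\sigma)$ be the increase in $f_a$ when all of $I$ change from $\sigma$ to $\sigma^+$. For $(a,b)$-ballots $\sigma,\sigma'$, the difference $D(\sigma)-D(\sigma')$ changes by at most $120\epsilon j$ when at most $j$ other voters change their ballots arbitrarily.*

**Proof:** Make the changes in three phases: neutral changes, swaps of $a$ and $b$, and neutral changes. By Lemma 8, the first and last phases each cost at most $40\epsilon j$.

Let $E(\zeta)$ be the effect of the middle phase on $f_a$ when all of $I$ report $\zeta$. That phase changes $D(\sigma)-D(\sigma')$ by
$$[E(\sigma^+)-E(\sigma'^+)]-[E(\sigma)-E(\sigma')].$$
Each bracket is at most $20\epsilon j$ in absolute value, by Lemma 8 with $I$ now making the neutral changes. ■

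### 2.3 Splitting a Swap

For an $(a,b)$-ballot $\sigma$, define the *gain*, *base gain* and *excess* of voter $i$ by
$$g_i^{ab}(\sigma,P)=f_a(\sigma^+,P_{-i})-f_a(\sigma,P_{-i}),\qquad \mu_i^{ab}(P)=\min_{\sigma'} g_i^{ab}(\sigma',P),$$
$$x_i^{ab}(\sigma,P)=g_i^{ab}(\sigma,P)-\mu_i^{ab}(P)\ge0 .$$
None of these depends on $P_i$.

**Corollary 10**

(a) *$\mu_i^{ab}\ge-2\epsilon$ and $|\mu_i^{ab}-\mu_i^{ba}|\le2\epsilon$. The excesses of a swap and its reverse differ by at most $4\epsilon$.*

(b) *A neutral change by one voter changes $\mu_i^{ab}$ by at most $20\epsilon$.*

(c) *Any change by one voter changes $x_i^{ab}(\sigma,\cdot)$ by at most $120\epsilon$.*

**Proof:** By Lemma 7, gains are at least $-2\epsilon$, and the gains of a swap and its reverse differ by at most $2\epsilon$. This gives (a). Part (b) follows from Lemma 8. Part (c) follows from Lemma 9, since an excess is a maximum of differences of gains. ■

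A voter *sinks* $a$ by moving it to the bottom of her ballot. Let $X_{ia}(P)\ge0$ be the total excess of the swaps that lift $a$ from the bottom back to its place in $P_i$. If $P'$ results from voter $i$ sinking $a$, then
$$f_a(P)-f_a(P')=X_{ia}(P)+\sum_{b\text{ below }a\text{ in }P_i}\mu_i^{ab}(P).\tag{1}$$
A change by another voter changes $X_{ia}$ by at most $120m\epsilon$.

## 3 A General Decomposition

Adding these estimates over all voters would give errors of order $n\epsilon$. We instead define each part of the decomposition from nearby profiles, with a penalty for distance.

If $m\sqrt\epsilon>1$, the first half of Theorem 3 holds using the label $0$ alone. Otherwise put
$$k=\lceil1/(m\sqrt\epsilon)\rceil,\qquad\tau=1000m\sqrt\epsilon .$$
Then $m\epsilon k\le2\sqrt\epsilon$, $\epsilon k^2\le1$ and $\tau k\ge1000$.

A *step* replaces one voter's ballot, and a *walk* $\xi$ is a sequence of $|\xi|$ steps. For a step by voter $i$ from profile $P$, let $\omega_{ab}$ be $\mu_i^{ab}(P)$ if $a$ goes from above $b$ to below it, $-\mu_i^{ab}(P)$ in the opposite case, and $0$ if the step is neutral. Extend $\omega_{ab}$ additively to walks. Reversing a walk negates it. Define
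$$F_{i,a}(P)=(X_{ia}(P)-\tau)_+,\tag{2}$$
$$F_{\{a,b\},a}(P)=\max\{\omega_{ab}(\xi)-\tau|\xi| : \xi\text{ starts at }P,\ |\xi|\le k\},\tag{3}$$
$$F_{0,a}(P)=f_a(P)-\sum_iF_{i,a}(P)-\sum_{b\ne a}F_{\{a,b\},a}(P).\tag{4}$$
The empty walk shows that (3) is nonnegative. We must prove that (4) is nonnegative and that $F$ satisfies the inequality of Definition 3.

### 3.1 Feasibility

**Lemma 11 (Few Influential Voters)** *For each $P$ and $a$, fewer than $k$ voters have $F_{i,a}(P)>0$.*

**Proof:** Otherwise let $k$ such voters sink $a$ in turn. By (1), each lowers $f_a$ by more than $\tau-120m\epsilon k-2m\epsilon\ge1/k$. This is impossible, as $f_a\in[0,1]$. ■

**Lemma 12 (Short Walks)** *Let $\xi$ and $\pi$ be walks from $P$ that involve only a set $S$ of $s$ voters. Then*
$$\omega_{ab}(\xi)\le1+284\epsilon s^2+140\epsilon s|\xi|.$$
*If all of $S$ prefer $b$ to $a$ at the end of $\pi$, then also*
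$$\omega_{ab}(\xi)\le\omega_{ab}(\pi)+142\epsilon s^2+140\epsilon s(|\xi|+|\pi|).$$

**Proof:** Fix an $(a,b)$-ballot $\sigma$. For $T\subseteq S$, let $P^T$ give $\sigma^+$ to $T$, give $\sigma$ to $S\setminus T$, and agree with $P$ elsewhere. Put
$$G(T)=f_a(P^T)-\sum_{i\in T}x_i^{ab}(\sigma,P).$$
Let $Q$ agree with $P$ outside $S$, and let $T$ be the set of voters in $S$ who prefer $a$ to $b$ in $Q$. For $i\in S$,
$$G(T\cup\{i\})-G(T\setminus\{i\})=\mu_i^{ab}(P^T)+x_i^{ab}(\sigma,P^T)-x_i^{ab}(\sigma,P).$$
By Corollary 10, this is within $140\epsilon s$ of $\mu_i^{ab}(Q)$. Hence $\omega_{ab}$ of a walk equals the decrease of $G$ along it, up to $140\epsilon s$ per step.

Every increment of $G$ is at least $-142\epsilon s$, so for all $T$,
$$G(\emptyset)-142\epsilon s^2\le G(T)\le G(S)+142\epsilon s^2 .$$
Excesses are nonnegative, so $G(S)-G(\emptyset)\le1$. This gives the first claim. The second follows because $\pi$ ends at $T=\emptyset$. ■

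**Lemma 13 (Feasibility)** *$F_{0,a}(P)\ge0$.*

**Proof:** Let $H$ be the set of voters with $F_{i,a}(P)>0$. For each $b\ne a$, let $\xi_b$ attain (3), and put $\ell=\sum_b|\xi_b|$. Let $S$ consist of $H$ and all voters involved in these walks, so that $|S|\le|H|+\ell\le mk$. Let $\pi$ be the walk from $P$ in which each member of $S$ sinks $a$, with $H$ going first.

Sum (1) along $\pi$. The $X$ term of a voter $i\in H$ is at least $F_{i,a}(P)+\tau-120m\epsilon k$, and the other $X$ terms are nonnegative. Thus
$$f_a(P)\ge\sum_iF_{i,a}(P)+|H|(\tau-240\sqrt\epsilon)+\sum_b\omega_{ab}(\pi).$$
Since $\epsilon|S|\le2\sqrt\epsilon$, Lemma 12 gives
$$\omega_{ab}(\pi)\ge F_{\{a,b\},a}(P)+\tau|\xi_b|-844\sqrt\epsilon\,(|H|+\ell).$$
Summing over $b$ yields $F_{0,a}(P)\ge(|H|+\ell)(\tau-240\sqrt\epsilon-844m\sqrt\epsilon)\ge0$. ■

### 3.2 Privacy

**Proof of Theorem 3:** By Lemma 12, a walk of length $k$ has $\omega_{ab}\le425<\tau k$. So every maximizer in (3) has length less than $k$, and we may prepend a step to it. Prepending a step $P\to P'$ to a maximizer at $P'$, and its reverse to a maximizer at $P$, gives
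$$|F_{\{a,b\},a}(P)-F_{\{a,b\},a}(P')-\omega_{ab}(P\to P')|\le\tau.\tag{5}$$

Now let voter $j$ raise $a$ over $b$ by a swap with base gain $\mu$ and excess $x$. Take $\alpha=x$ and $\beta=\mu_+$. We bound the error in Definition 3 for each kind of label.

*Pairs.* By (5) and Corollary 10(a), their total error is at most $m^2\tau+6\epsilon$.

*Voter $j$.* The quantity $X_{ja}$ rises by $x$, and $X_{jb}$ falls by $x$ up to an error of $4\epsilon$. Every other $X_{jc}$ changes by at most $4\epsilon$, by (1) and Lemma 7. As $0\le X-(X-\tau)_+\le\tau$ for $X\ge0$, the error is at most $2\tau+4m\epsilon$.

*Other voters.* For each alternative, fewer than $2k$ entries are nonzero at either profile, and each changes by at most $120m\epsilon$. The total is at most $480m\sqrt\epsilon$.

*Label $0$.* The rule $f$ changes by $(\alpha+\beta)(\mathbf 1_a-\mathbf 1_b)$ up to $O(m\epsilon)$. By (4), the error here is at most the sum of the preceding errors plus $O(m\epsilon)$.

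The total is $O(m^3\sqrt\epsilon)$.

For the converse, pass from the true ballot to the lie by a shortest sequence of swaps. There are fewer than $m^2$ of them, and each raises the truly less preferred member of its pair. The $\alpha$ and $\beta$ terms cannot help the voter, so each swap gains her at most $\delta$. ■

### 3.3 A Limit on Private Selection

**Theorem 14** *For every $m\ge3$ and $\epsilon>0$, some non-anonymous $\epsilon$-truthful rule is not a $\frac1{100}$-private selection from the truthful rules.*

**Proof:** Fix alternatives $a,b,c$ and an integer $K\ge\epsilon^{-2}$. There are $K$ data voters. Put $y_i=1$ if data voter $i$ ranks $c$ first, and $y_i=-1$ otherwise. There is also a query voter for each $z\in\{\pm1\}^K$.

The rule elects $a$ or $b$. It elects $b$ if no query voter prefers $a$ to $b$, and $a$ if at least two do. If only $z$ does, then
$$f_a=\tfrac12+\tfrac12\psi(\langle z,y\rangle/\sqrt K),$$
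where $\psi$ clips to $[-1,1]$. Query voters cannot gain by lying, and data voters gain at most $1/\sqrt K\le\epsilon$.

Let $P^y$ be a profile in which everyone prefers $b$ to $a$, data voter $i$ casts a ballot determined by $y_i$, and the query voters cast a fixed $(a,b)$-ballot. For a truthful rule $h$, let $G_h(z)\in[0,1]$ be the gain of voter $z$'s swap at $P^y$. By Lemma 8 with $\epsilon=0$, it does not depend on $y$. Put $v_i(h)=\mathbf E_z[z_iG_h(z)]$ for uniform $z$. Bessel's inequality gives $\sum_iv_i(h)^2\le1$.

Suppose $\mathcal S$ is a $\delta$-private selection representing $f$. Draw $y$ uniformly and $h\sim\mathcal S(P^y)$. Given $y$, the mean of $G_h(z)$ is within $\delta$ of $\frac12+\frac12\psi(Z)$, where $Z=\langle z,y\rangle/\sqrt K$. We have $Z\psi(Z)\ge|Z|-\frac14$. Also $1/\sqrt3\le\mathbf E|Z|\le1$, because $\mathbf EZ^2=1$ and $\mathbf EZ^4\le3$. Therefore
$$\sum_i\mathbf E[y_iv_i(h)]\ge\sqrt K\,(0.16-\delta).$$

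On the other hand, given $y_{-i}$, the two possible laws $\mathcal S_+,\mathcal S_-$ of $h$ have total variation distance at most $\delta$. By Cauchy–Schwarz,
$$\tfrac12\int v_i\,d(\mathcal S_+-\mathcal S_-)\le\sqrt\delta\,\Big(\tfrac12\int v_i^2\,d(\mathcal S_++\mathcal S_-)\Big)^{1/2}.$$
So $\mathbf E[y_iv_i]\le\sqrt{\delta\,\mathbf Ev_i^2}$, and the sum over $i$ is at most $\sqrt{\delta K}$. Hence $\sqrt\delta+\delta\ge0.16$, which forces $\delta>1/100$. ■

## 4 Anonymous Rules

Now let $f$ be anonymous. Then the gain of a swap is nearly independent of its position on the ballot.

**Lemma 15 (Small Excess)** *For every power of two $J\le n$, every excess is at most $2/J+140\epsilon\log_2J$.*

**Proof:** Fix $P$ and $(a,b)$-ballots $\sigma,\sigma'$. Let $D_j(\sigma)$ be the increase in $f_a$ when the first $j$ voters change from $\sigma$ to $\sigma^+$ and the others vote as in $P$. Write $D_j(\sigma\mid\zeta)$ for the same quantity when the next $j$ voters instead report $\zeta$. Put $K_j=D_j(\sigma)-D_j(\sigma')$.

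By anonymity, $D_{2j}(\sigma)=D_j(\sigma\mid\sigma)+D_j(\sigma\mid\sigma^+)$. By the same identity and Lemma 8, $D_{2j}(\sigma')$ is within $40\epsilon j$ of $D_j(\sigma'\mid\sigma)+D_j(\sigma'\mid\sigma^+)$. Two applications of Lemma 9 now give $|K_{2j}-2K_j|\le280\epsilon j$.

Dividing by $2j$ and telescoping, $K_1\le K_J/J+140\epsilon\log_2J$. Finally $K_J\le2$, and every excess has the form $K_1$. ■

### 4.1 Selecting a Referendum

**Proof of Theorem 1, upper bound:** If $m^2\sqrt\epsilon>1$, select a constant rule according to $f(P)$. Otherwise put $k=\lceil1/(m^2\sqrt\epsilon)\rceil$, so that $m^2\epsilon k\le2\sqrt\epsilon$. Lemma 15, with $J$ the largest power of two not exceeding $1/\sqrt\epsilon$, bounds every excess by $74\sqrt\epsilon$.

Below, $\rho$ ranges over nonconstant referenda, with $(a,b,\theta)$ and $(b,a,n+1-\theta)$ identified. An *edge* is a pair of profiles that differ by a swap. Each edge changes the result of exactly one $\rho$, and we say that it *flips* $\rho$. Let $v(e)\ge-2\epsilon$ be the smaller of the gains of the swap and its reverse. Let $d(P,e)$ be the distance from $P$ to the nearer endpoint.

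*Step 1: nearby edges that flip the same referendum have similar values.* Let $e,e'$ both flip $(a,b,\theta)$. Consider the multisets of the $n-1$ unchanged ballots of the two edges. Each has $\theta-1$ ballots that prefer $a$ to $b$, and they differ in at most $d(P,e)+d(P,e')+1$ ballots. After cancelling common ballots, we can therefore turn one into the other with that many neutral changes. Corollary 10(b) and the bound on excesses give
$$|v(e)-v(e')|\le20\epsilon\,(d(P,e)+d(P,e'))+100\sqrt\epsilon .$$
Define $V_\rho(P)=\min\{v(e)+20\epsilon\,d(P,e):e\text{ flips }\rho\}$. One voter changes $V_\rho$ by at most $20\epsilon$. For every $e$ that flips $\rho$,
$$|V_\rho(P)-v(e)|\le20\epsilon\,d(P,e)+100\sqrt\epsilon.\tag{6}$$

*Step 2: the selection.* The *margin* $\ell_\rho(P)\ge1$ is the least number of voters who must change their ballots to reverse $\rho$. One voter changes it by at most $1$. At most $m^2$ referenda have any given margin. Put
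$$y_\rho=(V_\rho-150\sqrt\epsilon)_+,\qquad\chi_\rho=\Big(1-\frac{\ell_\rho-1}{k}\Big)_+,\qquad w_\rho=\chi_\rho y_\rho .$$
Note that $\chi_\rho>0$ exactly when $\ell_\rho\le k$. Let $\mathcal S(P)$ select $\rho$ with probability $w_\rho(P)$, and the constant rule $a$ with probability
$$c_a(P)=f_a(P)-\sum_{\rho:\,\rho(P)=a}w_\rho(P).$$
Provided $c_a\ge0$, this is a distribution, and it reproduces $f(P)$ exactly.

*Step 3: feasibility.* We prove the stronger inequality
$$\sum_{\rho:\ \rho(P)=a,\ \ell_\rho(P)\le k}y_\rho(P)\le f_a(P).\tag{7}$$
For each $b\ne a$, choose $k$ voters who prefer $a$ to $b$, or all of them if there are fewer. Let every chosen voter sink $a$, one swap at a time. This takes at most $m^2k$ swaps, all within distance $mk$ of $P$.

Each referendum in (7) is flipped by a different swap. If $y_\rho(P)>0$, then by (6) that swap lowers $f_a$ by at least $y_\rho(P)+10\sqrt\epsilon$. The remaining swaps together raise $f_a$ by at most $2\epsilon m^2k\le4\sqrt\epsilon$. This proves (7) if some term is positive, and otherwise (7) is trivial.

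*Step 4: privacy.* Let $P,P'$ differ in one ballot. When $\chi\ge\chi'$, we have
$$|\chi y-\chi'y'|\le(\chi-\chi')y+\chi'|y-y'|.$$
Apply this to each $\rho$, with the two profiles in the appropriate order. By (7), the $y_\rho$ with $\chi_\rho>0$ sum to at most $1$ at each profile. Hence
$$\sum_\rho|w_\rho(P')-w_\rho(P)|\le2/k+20\epsilon m^2k=O(m^2\sqrt\epsilon).\tag{8}$$

Join $P$ to $P'$ by a shortest sequence of swaps. There are fewer than $m^2$, and they flip exactly the referenda with $\rho(P)\ne\rho(P')$, once each. These referenda have margin $1$ at $P$. So (6) gives $w_\rho(P)=v(e)+O(\sqrt\epsilon)$ for the corresponding edge $e$. By Lemma 7,
$$\Big\|f(P')-f(P)-\sum_\rho w_\rho(P)\big(\mathbf 1_{\rho(P')}-\mathbf 1_{\rho(P)}\big)\Big\|_1=O(m^2\sqrt\epsilon+m^3\epsilon)=O(m^2\sqrt\epsilon).$$
Together with (8), this gives $\|c(P')-c(P)\|_1=O(m^2\sqrt\epsilon)$. ■

### 4.2 Pure Privacy

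If one report changes a score $q(P,h)$ by at most $1$, then choosing $h$ with probability proportional to $\exp(\eta q(P,h))$ is $(2\eta,0)$-differentially private [11, Theorem 6].

**Proof of Corollary 2:** We may assume $m^2\sqrt\epsilon\le1$. Let $\mathcal S$ be the selection above, which is $\delta$-private with $\delta=O(m^2\sqrt\epsilon)$. On the referenda that it ever selects, constant ones included, define $q$ by
$$\exp(\eta q(P,h))=\max_Q\ e^{-\eta d(P,Q)}\Pr[\mathcal S(Q)=h].$$
One report changes $q$ by at most $1$. Each weight is at least $\Pr[\mathcal S(P)=h]$, so the total variation error after normalizing is at most the total surplus weight.

Write $d=d(P,Q)$, and recall that $de^{-\eta d}\le1/\eta$. There are three contributions.

- The constant rules contribute at most $m\delta/\eta$.
- If $\ell_\rho(P)\le k$, then $w_\rho(Q)\le w_\rho(P)+d\,(y_\rho(P)/k+20\epsilon)$. By (7), these referenda contribute $O(m^2\sqrt\epsilon/\eta)$.
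- If $\ell_\rho(P)=k+j$ with $j\ge1$, then $w_\rho(Q)\le\delta d$, and $w_\rho(Q)=0$ unless $d\ge j$. The weight is then at most $(2\delta/\eta)e^{-\eta j/2}$. These referenda contribute $O(m^2\delta/\eta^2)$.

The sum is $O(m^4\sqrt\epsilon/\eta^2)$. ■

### 4.3 The Square Root Is Necessary

**Proof of Theorem 1, lower bound:** Let $s=\lceil1/\sqrt\epsilon\rceil$, and fix alternatives $a,b,c$. Let $N$ count the voters who prefer $a$ to $b$, let $Y$ count those who rank $c$ first, and put $\lambda=\min(1,Y/s)$. Elect $a$ with probability
$$f_a=(1-\lambda)\min\big(1,\lceil N/2\rceil/s\big)+\lambda\min\big(1,\lfloor N/2\rfloor/s\big),$$
and elect $b$ otherwise. This is nondecreasing in $N$, and changes by at most $1/s^2$ per unit of $Y$. So $f$ is anonymous and $\epsilon$-truthful.

In $P^0$, let everyone cast an $(a,b)$-ballot that does not rank $c$ first. Obtain $Q^0$ by moving $c$ to the top for the last $s$ voters. For $j\le2s$, obtain $P^j$ and $Q^j$ by letting the first $j$ voters swap $a$ and $b$.

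For a truthful rule $h$, put $z_j(h)=h_a(P^j)-h_a(P^{j-1})$. These numbers are nonnegative and sum to at most $1$. By Lemma 8 they are unchanged if $Q$ replaces $P$. Let $Z=\sum_{j\text{ odd}}z_j$.

Suppose a $\delta$-private selection $\mathcal S$ represents $f$, and write $\mathbf E_j$ for expectation under $\mathcal S(P^j)$. Then $f_a(P^j)-f_a(P^{j-1})$ is within $\delta$ of $\mathbf E_{j-1}z_j$. Moreover,
$$\Big|\sum_{j\text{ odd}}(\mathbf E_{j-1}-\mathbf E_0)z_j\Big|=\Big|\sum_{i=1}^{2s}(\mathbf E_i-\mathbf E_{i-1})\sum_{j\text{ odd},\,j>i}z_j\Big|\le2s\delta .$$
The odd increments of $f_a$ sum to $1$ along the $P^j$, so $Z$ has mean at least $1-3s\delta$ under $\mathcal S(P^0)$. They sum to $0$ along the $Q^j$, so by the same argument $Z$ has mean at most $3s\delta$ under $\mathcal S(Q^0)$. These means differ by at most $s\delta$. Hence $\delta\ge1/(7s)\ge\sqrt\epsilon/14$. ■

### 4.4 A Nearly Linear Bound

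The example above forces the quota of the referendum to reveal information. Choosing only the pair is cheaper.

**Proof of Theorem 4:** We may assume $m\le1/\epsilon$, as otherwise the label $0$ suffices. Put $k=\lceil1/\epsilon\rceil$. By Lemma 15, every excess is $O(\epsilon\log(1/\epsilon))$.

We first sharpen Lemma 12. Fix an $(a,b)$-ballot $\sigma$. Let $\Phi_S(P)$ be the value of $f_a$ after each voter in $S$ makes the neutral change to $\sigma$ or $\sigma^+$. If $S$ contains the voters involved in a walk $\xi$, let $\Delta_S(\xi)$ be the decrease of $\Phi_S$ along $\xi$. Omit the subscript when $S$ is exactly that set of voters.

By Lemma 8, $|\Delta_S(\xi)-\Delta(\xi)|\le12\epsilon|S|$. So for a concatenation $\xi=\xi_1\xi_2$,
$$|\Delta(\xi)-\Delta(\xi_1)-\Delta(\xi_2)|\le24\epsilon|\xi|.$$
On a single step, $\Delta$ and $\omega_{ab}$ differ by at most an excess. Repeated halving now gives
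$$|\omega_{ab}(\xi)-\Delta(\xi)|\le\lambda|\xi|\qquad\text{whenever }|\xi|\le3mk,\tag{9}$$
where $\lambda=O(\epsilon\log(1/\epsilon))$. Choose $\lambda$ to be at least $2\epsilon$ and at least every excess. Note that $\Delta\le1$, and that $\Delta=0$ on closed walks.

Set $F_{i,a}=0$, and use (3) and (4) with this $k$ and with $\tau=4m\lambda$. By (9), a walk of length $k$ has negative value in (3). So (5) holds, and the argument of Section 3.2 with $\alpha=0$ gives error $O(m^3\lambda)$.

For feasibility, take $\xi_b,\ell,S,\pi$ as in Lemma 13, with $H$ empty. Join the end of $\xi_b$ to the end of $\pi$ using one step for each voter in $S$. Each such step leaves $a$ at the bottom of the ballot, so has $\omega_{ab}\ge-2\epsilon$. Applying (9) to the resulting closed walk, of length at most $3\ell$, gives $\omega_{ab}(\pi)\ge\omega_{ab}(\xi_b)-4\lambda\ell$. By (1),
$$f_a(P)\ge\sum_b\omega_{ab}(\pi)\ge\sum_bF_{\{a,b\},a}(P)+(\tau-4m\lambda)\ell ,$$
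so $F_{0,a}(P)\ge0$.

For optimality, let $m\ge3$ divide $n$. We adapt the familiar example $z\log\|z\|$ of a vector field with bounded strain and unbounded gradient. Let $z$ be the vector of first-place counts, with $n/m$ subtracted from each. Put
$$f_a=\frac1m+\frac{\epsilon}{2m}\,\phi(\|z\|_1)\,z_a,\qquad\phi(r)=\Big(\ln\frac1{\epsilon(1+r)}\Big)_+ .$$
This is a lottery because $\epsilon r\phi(r)\le1$. Suppose a lie changes $z$ to $z'$, with norms $r$ and $r'$. Then
$$\phi(r')z'-\phi(r)z=\phi(r)(z'-z)+(\phi(r')-\phi(r))z'.$$
The first term only moves probability away from the liar's favorite. The second has $\ell_1$ norm at most $2r'/(1+\min(r,r'))\le4$. So $f$ is $\epsilon$-truthful.

A swap of $a$ over $b$ at the top of a ballot, ending at $z=0$, has gain $\frac{\epsilon}{2m}\ln\frac1{3\epsilon}$. The same voter's swap of $a$ over $b$ at the bottom has gain $0$.

In a $\delta$-decomposition without voter labels, each of these gains is within $\delta$ of the change in $F_{\{a,b\},a}$. That entry changes by at most $m^2\delta/2$ under a neutral change, which can be made with at most $m^2/2$ swaps of other pairs. So the two gains differ by at most $(m^2+2)\delta$. For fixed $m$, this forces $\delta=\Omega(\epsilon\log(1/\epsilon))$. ■

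## 5 General Mechanism Design Problems

### 5.1 Finite Environments

An anonymous mechanism is a function on the set $H_n$ of histograms of $n$ reports from the type set $T$. The distance between two histograms is the number of reports that must change.

**Proof of Theorem 5:** Fix a radius $r$. We claim that if $\epsilon$ is small enough, then for every $n$, every anonymous $\epsilon$-truthful $f$ and every $p\in H_n$, some truthful mechanism $h_p$ on all of $H_n$ is within $\eta/2$ of $f$ on the ball of radius $r$ about $p$.

If not, take counterexamples $(n_j,f_j,p_j)$ with $\epsilon_j\to0$. Pass to a subsequence on which each coordinate of $p_j$ is constant or tends to infinity. Let $\Lambda$ be the set of $z\in\mathbb Z^T$ with sum zero such that $p_j+z$ is nonnegative in the constant coordinates. Then $H_{n_j}-p_j\subseteq\Lambda$ for every $j$, and each point of $\Lambda$ lies in $H_{n_j}-p_j$ for all large $j$.

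On a further subsequence, $f_j(p_j+z)$ converges to some $h(z)$ for every $z\in\Lambda$. The limit satisfies the exact incentive constraints between adjacent points of $\Lambda$. Thus $p\mapsto h(p-p_j)$ is truthful on all of $H_{n_j}$. For large $j$ it is within $\eta/2$ of $f_j$ on the ball about $p_j$. This contradiction proves the claim.

On input $p$, choose $p'\in H_n$ with probability proportional to $e^{-\eta d(p,p')/2}$, and select $h_{p'}$. This is $(\eta,0)$-differentially private. The normalizing sum is at least $1$, so
$$\Pr[d(p,p')>r]\le\sum_{d>r}(2d+1)^{|T|}e^{-\eta d/2}.$$
Choose $r$, independently of $n$, to make this at most $\eta/2$. ■

### 5.2 Welfare Goals

We use the fact that every commutative semigroup has an *invariant mean*: a positive, translation-invariant linear functional on its bounded functions that maps the constant $1$ to $1$ (see [4]).

**Proof of Theorem 6:** Let $f$ be an $(\epsilon,\delta)$-truthful mechanism that meets the goal. Averaging over orderings of the players preserves both properties, so we may regard $f$ as a function of a multiset $D$ of reports.

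Let $\mathcal Z$ be the semigroup of nonempty multisets whose total utility is constant across outcomes. Define $F(D)$ to be the invariant mean of $f(D+Z)$ over $Z\in\mathcal Z$. The incentive constraints are linear, and the sets $C(W)$ are closed and convex. So $F$ is $(\epsilon,\delta)$-truthful and meets the goal. By invariance, $F(D+Z)=F(D)$ for all $Z\in\mathcal Z$.

Suppose the totals of $D$ and $D'$ differ by a constant, and let $\bar D=\{1-u:u\in D\}$. Both $\bar D+D'$ and $\bar D+D$ lie in $\mathcal Z$, so
$$F(D)=F(D+\bar D+D')=F(D').$$
Every $W\in\mathbb R^{\mathcal R}$ is a total up to a constant. We may therefore write $F(W)$.

Fix $E\subseteq\mathcal R$ and $v\in[0,\frac12]^{\mathcal R}$. Consider a player whose utility $u$ is $\frac12$ on $E$ and $0$ elsewhere, facing others whose total is $W-u$ up to a constant. She could report $u+v$, so
$$F(W+v)(E)\le e^\epsilon F(W)(E)+2\delta .$$
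Replacing any report $u_1$ by $u_2$ adds $1+u_2-u_1\in[0,2]^{\mathcal R}$ to the total, up to a constant. This is the sum of four such vectors $v$. Applying the inequality four times completes the proof. ■

## 6 Conclusions and Future Research

Privacy entered mechanism design as a sufficient condition for approximate truthfulness. In anonymous voting with enough voters, private selection is also necessary: the designer's freedom consists in privately choosing two alternatives and a quota. General voting rules retain Gibbard's two components, with privacy in place of independence, and the error does not grow with the electorate.

**Future Directions** Our constructions prove existence, and we make no claim about their running time. We do not know whether the polynomial dependence on $m$ can be made logarithmic, or whether the exponent of $\epsilon$ in Theorem 3 is optimal. Theorem 5 gives no rate, and it does not cover supply constraints that make feasibility depend on the histogram. A quantitative version for auctions with limited supply remains open.

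## References

[1] S. Barberà. Majority and positional voting in a probabilistic framework. *Review of Economic Studies*, 46(2):379–389, 1979.

[2] E. Birrell and R. Pass. Approximately strategy-proof voting. In *IJCAI*, pages 67–72, 2011.

[3] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[4] M. M. Day. Amenable semigroups. *Illinois Journal of Mathematics*, 1:509–544, 1957.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[7] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

[8] Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *FOCS*, 2012.

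[9] D. T. Lee. Efficient, private, and ε-strategyproof elicitation of tournament voting rules. In *IJCAI*, 2015.

[10] S. Leung, E. Lui, and R. Pass. Voting with coarse beliefs. arXiv:1405.5827.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[12] E. Mossel and M. Z. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. In *STOC*, 2012.

[13] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[14] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[15] M. Pai and A. Roth. Privacy and mechanism design. arXiv:1306.2083.

[16] J. Schummer. Almost-dominant strategy implementation. *Games and Economic Behavior*, 48:154–170, 2004.

[17] D. Xiao. Is privacy compatible with truthfulness? In *ITCS*, 2013.
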